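\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\alcw}{\mathcal{ALC}^{\Omega}}
\newcommand{\lcw}{\mathcal{LC}^{\Omega}}
\newcommand{\alcoi}{\mathcal{ALCOI}}
\newcommand{\Pow}{\mathtt{Pow}}
\newcommand{\pow}{\mathit{Pow}}
\newcommand{\U}{\mathcal{U}}

\title{The Power-Set in Description Logics,\\ without Hypersets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Power-Set in Description Logics, without Hypersets}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The logic $\alcw$ of Giordano and Policriti adds a power-set constructor and membership between concepts to $\alc$, and is interpreted in models of a weak set theory $\Omega$. We give a short proof that their translation into $\alcoi$ is sound and complete, and that $\alcw$ has the finite model property and is \textsc{ExpTime}-complete. Soundness requires that any concept used as an element in the query is so used in the knowledge base. This condition is implicit in the original proof and cannot be dropped; the remaining queries follow only from inconsistent knowledge bases. Our proof takes an arbitrary graph, unchanged, as a transitive set in an $\Omega$-model, so completeness needs neither hypersets nor finite models. Under the same condition, the construction also reduces subsumption and instance checking to the role-free fragment $\lcw$, by a corrected encoding, and to derivability in $\Omega$.
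\end{abstract}

\section{Introduction}

A concept of a description logic describes a collection, and one often wants to speak of that collection as an object in its own right. Giordano and Policriti \cite{GP} make this possible by interpreting concepts as sets in a model of $\Omega$, a theory with one axiom each for union, difference, inclusion and power-set. To adapt their running example, in the resulting logic $\alcw$ the axioms
\[
\mathit{Oak}\in\mathit{ProtectedSpecies},\qquad
\mathit{ProtectedSpecies}\sqsubseteq\Pow(\neg\mathit{Fellable})
\]
entail that no oak may be felled.

The main result of \cite{GP} (Propositions 1--4; we use the numbering of the arXiv version) is that $\alcw$ reduces to $\alcoi$ when membership is represented by a role $e$ and $\Pow$ by $\forall e$. The finite model property and \textsc{ExpTime}-completeness come with the reduction. The difficult direction is completeness, where an arbitrary relation $e$ must become the membership relation of an $\Omega$-model. The original proof takes three steps. It first makes the relation finite, by a second translation into a logic with negated roles and the finite model property of the window modality. It then solves a finite system of equations in a universe of hypersets with atoms. Since this identifies bisimilar nodes, it finally duplicates sets in order to separate them again.

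Here we show that all three steps can be omitted. The axioms of $\Omega$ ask only that certain sets exist, and they put no restriction on the members of the objects one starts from. We therefore keep the given graph, declare the members of a node to be its successors, and add the missing sets on top (Lemma~\ref{lem:graph}). A model of the translation then becomes a model of the knowledge base with the same elements, roles and individuals, whatever its cardinality.

The finite model property is now a consequence of completeness, instead of a step towards it. Like the complexity bound, it is inherited from $\alcoi$. We include the standard argument that gives both facts for $\alcoi$, so the only result quoted in the proof of the main theorem is the \textsc{ExpTime}-hardness of $\alc$.

Section~\ref{sec:prel} fixes notation and constructs the $\Omega$-models, and Section~\ref{sec:logic} recalls $\alcw$. Section~\ref{sec:trans} proves the main theorem. Section~\ref{sec:set}, which is not needed for that theorem, applies the construction to the translations into $\lcw$ and $\Omega$. Sections~\ref{sec:disc}--\ref{sec:concl} contain a discussion, related work and conclusions.

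\section{Preliminaries}\label{sec:prel}

\subsection{The description logics $\alc$ and $\alcoi$}

Concepts of $\alc$ are formed from concept names $A$, $\top$ and $\bot$ by means of $\neg$, $\sqcap$, $\sqcup$, $\forall R$ and $\exists R$, where $R$ is a role name. An interpretation $J$ has a non-empty domain $X$ and assigns $A^J\subseteq X$, $R^J\subseteq X^2$, and $a^J\in X$ to each individual name $a\in N_I$. We take $N_I$ to be finite and count it in the size of the input. The Boolean constructors have their usual meaning in $X$. Writing $E(x)=\{y\mid (x,y)\in E\}$ for any relation $E$, we have
\[
(\forall R.C)^J=\{x\in X\mid R^J(x)\subseteq C^J\},\qquad
(\exists R.C)^J=(\neg\forall R.\neg C)^J.
\]
The logic $\alcoi$ also has nominals $\{a\}$, denoting $\{a^J\}$, and inverse roles $R^-$, denoting the converse of $R^J$.

A knowledge base is a finite set of inclusions $C\sqsubseteq D$ and assertions $D(a)$, $R(a,b)$, with the usual semantics; $C\equiv D$ abbreviates two inclusions. A \emph{countermodel} to $K\models F$ is a model of $K$ that falsifies $F$, and the entailment holds if there is none.

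\subsection{The theory $\Omega$ and its models}

The first-order theory $\Omega$ \cite{DMP} has the axioms
\begin{align*}
x\in y\cup z&\leftrightarrow x\in y\vee x\in z, &
x\subseteq y&\leftrightarrow\forall z\,(z\in x\rightarrow z\in y),\\
x\in y\setminus z&\leftrightarrow x\in y\wedge x\notin z, &
x\in\pow(y)&\leftrightarrow x\subseteq y.
\end{align*}
It assumes neither extensionality nor foundation. We study its models in ordinary set theory. For an element $u$ of a structure with universe $\U$, let $[u]\subseteq\U$ be the set of members of $u$ in the sense of that structure. The axioms say that inclusion between $u$ and $v$ means $[u]\subseteq[v]$, and that
\begin{equation}\label{eq:omega}
\begin{gathered}
{[u\cup v]}=[u]\cup[v],\qquad [u\setminus v]=[u]\setminus[v],\\
{[\pow(u)]}=\{w\in\U\mid [w]\subseteq[u]\}.
\end{gathered}
\end{equation}
An element $u$ is \emph{transitive} if $[v]\subseteq[u]$ for all $v\in[u]$.

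\begin{lemma}[Graphs as transitive sets]\label{lem:graph}
Let $X$ be any set and $E\subseteq X^2$. There is an $\Omega$-model with universe $\U\supseteq X$ in which $[x]=E(x)$ for all $x\in X$, and in which each $Y\subseteq X$ equals $[\widehat Y]$ for some element $\widehat Y\in\U\setminus X$.
\end{lemma}

\begin{proof}
Give every set $Y$ its own code $\widehat Y\notin X$, for instance the pair $(X,Y)$. Put
\[
\U_0=X,\qquad
\U_{k+1}=\U_k\cup\{\widehat Y\mid Y\subseteq\U_k\},\qquad
\U=\bigcup_{k\in\mathbb N}\U_k .
\]
Define membership by $[x]=E(x)$ for $x\in X$ and $[\widehat Y]=Y$, and define inclusion by its axiom. It remains to see that each right-hand side in (\ref{eq:omega}) is contained in some $\U_k$, for then its code is in $\U$ and can be taken as the value of the operation.

Given $u,v\in\U$, choose $k$ with $[u],[v]\subseteq\U_k$. Their union and difference are contained in $\U_k$. If $[w]\subseteq[u]$, then either $w\in X$ or $w$ is the code of a subset of $\U_k$. In both cases $w\in\U_{k+1}$. \qed
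\end{proof}

For example, two nodes $x,y$, each with only a loop, become distinct sets with $[x]=\{x\}$ and $[y]=\{y\}$. As hypersets they would be equal.

\section{The description logic $\alcw$}\label{sec:logic}

The concepts of $\alcw$ \cite{GP} are built with the constructors of $\alc$ together with $C\setminus D$ and $\Pow(C)$. A \emph{statement} has one of the forms
\[
C\sqsubseteq D,\qquad s\in D,\qquad (s,s')\in R,
\]
where $s,s'$ are individual names or concepts. Thus the assertions $D(a)$ and $R(a,b)$ are written $a\in D$ and $(a,b)\in R$. A knowledge base $K$ is a finite set of statements, and a query $F$ is a single statement.

We call the concepts occurring as $s$ or $s'$ the \emph{subjects} of a statement. A query is \emph{anchored in $K$} if each of its subjects is a subject of some statement of $K$. Inclusions and ordinary assertions have no subjects, so they are always anchored.

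\begin{definition}\label{def:int}
An $\alcw$ interpretation $I$ consists of an $\Omega$-model with universe $\U$, a set $\mathbb A\subseteq\U$ of memberless elements (the atoms), a transitive element $\Delta\in\U$ with $[\Delta]\neq\emptyset$, and values
\[
a^I\in\mathbb A\cap[\Delta],\qquad R^I\subseteq[\Delta]^2,\qquad C^I\in\U
\]
for individual names, role names and concepts, with $\top^I=\Delta$. The sets $[C^I]$ are subsets of $[\Delta]$ and obey the clauses of $\alc$ over the domain $[\Delta]$. In addition, $[(C\setminus D)^I]=[C^I]\setminus[D^I]$ and
\begin{equation}\label{eq:pow}
[\Pow(C)^I]=[\pow(C^I)]\cap[\Delta]=\{x\in[\Delta]\mid [x]\subseteq[C^I]\}.
\end{equation}
The interpretation satisfies $C\sqsubseteq D$ if $[C^I]\subseteq[D^I]$, it satisfies $s\in D$ if $s^I\in[D^I]$, and it satisfies $(s,s')\in R$ if $(s^I,s'^I)\in R^I$.
\end{definition}

Entailment is defined as before, and $C$ is satisfiable with respect to $K$ if $K\not\models C\sqsubseteq\bot$. The \emph{size} of $I$ is the cardinality of $[\Delta]$. Observe that
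\begin{equation}\label{eq:subj}
\text{if $I$ satisfies a statement with subject $C$, then $C^I\in[\Delta]$.}
\end{equation}

\begin{remark}
This is Definition 8 of \cite{GP}, with an element distinguished in notation from the set of its members. The clauses determine the members of $C^I$, and concepts with the same members may denote different elements. The completeness proof in \cite{GP} uses this freedom when it equates a concept with a domain element having the same members. The freedom is also necessary. If $\neg A$ and $\top\setminus A$ had to denote the same element, then $\{\neg A\in B,\ \top\setminus A\in\neg B\}$ would have no model, although its translation has one.
\end{remark}

\section{Translation of $\alcw$ into $\alcoi$}\label{sec:trans}

\subsection{Translating knowledge bases and queries}

We use the translation of \cite{GP}. Take a new role name $e$, with $(x,y)\in e$ meaning that $y$ is a member of $x$. The concept $C^T$ results from $C$ by writing $\forall e$ for every $\Pow$ and expressing differences by $\sqcap$ and $\neg$.

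Let $S$ be the set of subjects of $K$ and of the query. Take a new individual name $e_C$ for each $C\in S$, and write $e_a=a$ for $a\in N_I$. The three forms of statement are translated as
\[
C^T\sqsubseteq D^T,\qquad D^T(e_s),\qquad R(e_s,e_{s'}).
\]
The knowledge base $K^T$ consists of the translated statements of $K$ and the axioms
\begin{equation}\label{eq:aux}
C^T\equiv\exists e^-.\{e_C\}\quad(C\in S),\qquad
(\neg\exists e.\top)(a)\quad(a\in N_I).
\end{equation}
In an interpretation $J$, these axioms say that $e^J(e_C^J)=(C^T)^J$ and $e^J(a^J)=\emptyset$. The translation has linear size.

\begin{theorem}\label{thm:main}
Let $K$ be an $\alcw$ knowledge base and $F$ a query, of total size $n$.
\begin{enumerate}
\item[(a)] If $K\models F$, then $K^T\models F^T$. The converse holds if $F$ is anchored in $K$.
\item[(b)] If $F$ is not anchored in $K$, then $K\models F$ if and only if $K$ has no model.
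\item[(c)] If $K\not\models F$, there is a countermodel of size $2^{O(n)}$.
\item[(d)] Entailment, and concept satisfiability with respect to a knowledge base, are \textsc{ExpTime}-complete for $\alcw$.
\end{enumerate}
\end{theorem}

\begin{remark}
Anchoring is not mentioned in the statement of Proposition 1 of \cite{GP}, but its proof assumes that every $e_C$ comes from a membership axiom of $K$. The assumption cannot be removed. For $K=\{A\sqsubseteq A\}$ and the query $A\in\top$, the translated query $\top(e_A)$ is valid, whereas $A^I$ need not belong to the domain. Part (b) settles all such queries.
\end{remark}

\subsection{Soundness and completeness}

We say that an $\alcw$ interpretation $I$ and an $\alcoi$ interpretation $J$ \emph{match} if $J$ has domain $[\Delta]$ and
\begin{equation}\label{eq:match}
e^J(x)=[x],\qquad A^J=[A^I],\qquad R^J=R^I,\qquad e_s^J=s^I
\end{equation}
for all $x\in[\Delta]$, all concept names $A$, all role names $R\neq e$, and all $s\in N_I\cup S$.

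\begin{lemma}\label{lem:match}
If $I$ and $J$ match, then $J$ satisfies (\ref{eq:aux}), and a statement with subjects in $S$ holds in $I$ exactly when its translation holds in $J$.
\end{lemma}

\begin{proof}
We have $(C^T)^J=[C^I]$ by induction on $C$. Indeed, since $e^J(x)=[x]$, the clause (\ref{eq:pow}) for $\Pow$ is the clause for $\forall e$, and the other constructors have the same clause on both sides. Together with (\ref{eq:match}), this makes the truth conditions of a statement and of its translation identical. Finally, $e^J(e_C^J)=[C^I]=(C^T)^J$ and $e^J(a^J)=[a^I]=\emptyset$. \qed
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
If $S$ contains only subjects of $K$, then every model $I$ of $K$ matches a model of $K^T$.
\end{proposition}

\begin{proof}
Define $J$ on $[\Delta]$ by (\ref{eq:match}). This is legitimate: $[x]\subseteq[\Delta]$ for $x\in[\Delta]$ by transitivity, and $C^I\in[\Delta]$ for $C\in S$ by (\ref{eq:subj}). By Lemma~\ref{lem:match}, $J$ is a model of $K^T$. \qed
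\end{proof}

\begin{proposition}[Completeness]\label{prop:complete}
Every model $J$ of $K^T$ matches a model $I$ of $K$ in which $C^I\notin[\Delta]$ for all $C\notin S$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:graph} to the domain $X$ of $J$ and the relation $e^J$. Interpret role names and individual names as in $J$. The elements $a^J$, for $a\in N_I$, are memberless by (\ref{eq:aux}), and we take them as the atoms. Put
\[
C^I=\begin{cases}
e_C^J & \text{if } C\in S,\\[2pt]
\widehat{(C^T)^J} & \text{otherwise,}
\end{cases}
\qquad\qquad \Delta=\top^I .
\]
In both cases $[C^I]=(C^T)^J$; in the first case this is (\ref{eq:aux}). In particular $[\Delta]=X$, so $\Delta$ is transitive, and $C^I\notin[\Delta]$ for $C\notin S$. The sets $(C^T)^J$ obey the clauses of Definition~\ref{def:int}, again because the clause for $\forall e$ is (\ref{eq:pow}). Hence $I$ is an interpretation matching $J$. It is a model of $K$ by Lemma~\ref{lem:match}. \qed
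\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a) and (b)]
By Proposition~\ref{prop:complete} and Lemma~\ref{lem:match}, a countermodel to $K^T\models F^T$ gives a countermodel to $K\models F$ of the same size. If $F$ is anchored, Proposition~\ref{prop:sound} and Lemma~\ref{lem:match} give the converse. This proves (a).

For (b), suppose that $K$ has a model, and form $K^T$ using only the subjects of $K$. Propositions~\ref{prop:sound} and~\ref{prop:complete}, applied in turn, give a model of $K$ in which only these subjects denote domain elements. By (\ref{eq:subj}), it falsifies every query that is not anchored. If $K$ has no model, it entails every query. \qed
\end{proof}

\subsection{Finite models and complexity}

What remains is a standard property of $\alcoi$. We recall its proof, by Pratt's elimination of types \cite{Pratt}.

\begin{lemma}\label{lem:types}
An $\alcoi$ entailment $L\models G$ of size $n$ can be decided in time $2^{O(n^2)}$. If it fails, it has a countermodel of size $2^{O(n)}$.
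\end{lemma}

\begin{proof}
Rewrite $D(a)$ as $\{a\}\sqsubseteq D$ and $R(a,b)$ as $\{a\}\sqsubseteq\exists R.\{b\}$, and eliminate $\bot,\sqcup,\exists$ by duality. Now $G$ is an inclusion $C_0\sqsubseteq D_0$. Let $\Sigma$ be the set of the $O(n)$ subconcepts of $L$ and $G$. A \emph{type} is a set $t\subseteq\Sigma$ which, as a truth assignment on $\Sigma$, respects $\top$, $\neg$, $\sqcap$ and the inclusions of $L$. For a role name or inverse role $r$, with $(R^-)^-=R$, write $t\to_r t'$ if, for all $C$,
\[
\forall r.C\in t\ \Rightarrow\ C\in t'
\qquad\text{and}\qquad
\forall r^-.C\in t'\ \Rightarrow\ C\in t .
\]
Thus $\to_{r^-}$ is the converse of $\to_r$. Call a set $Q$ of types \emph{good} if
\begin{enumerate}
\item[(i)] for all $t\in Q$ and $\forall r.C\in\Sigma\setminus t$, some $t'\in Q$ has $t\to_r t'$ and $C\notin t'$;
\item[(ii)] each nominal of $\Sigma$ belongs to exactly one type in $Q$;
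\item[(iii)] some type in $Q$ contains $C_0$ but not $D_0$.
\end{enumerate}
The types $\{C\in\Sigma\mid x\in C^J\}$ of the elements $x$ of a countermodel $J$ form a good set. Conversely, on a good set $Q$, put $A^J=\{t\in Q\mid A\in t\}$, let $R^J$ be $\to_R$, and let $a^J$ be the type containing $\{a\}$ (any type if $\{a\}\notin\Sigma$). By induction on $C\in\Sigma$, we have $t\in C^J$ if and only if $C\in t$; for $\forall r.C$, the definition of $\to_r$ gives one direction and (i) the other. So $J$ is a countermodel of size at most $2^{|\Sigma|}$.

To search for a good set, try all $2^{O(n^2)}$ ways of choosing, for each nominal $o\in\Sigma$, a type $t_o$ containing it. Start from all types, and discard those that contain some $o$ but differ from $t_o$. Then repeatedly discard types that violate (i) in the remaining set, and accept if the final set is good. Each choice takes time $2^{O(n)}$. If the $t_o$ are taken from a good set $Q$, then no member of $Q$ is ever discarded, so the final set is good. \qed
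\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(c) and (d)]
Suppose $K\not\models F$. If $F$ is anchored, then $K^T\not\models F^T$ by (a). Lemma~\ref{lem:types} gives a countermodel of size $2^{O(n)}$, and Proposition~\ref{prop:complete} transfers it to $\alcw$. If $F$ is not anchored, do the same for the query $\top\sqsubseteq\bot$; the resulting model falsifies $F$, as in (b). This proves (c).

By (a) and (b), every entailment reduces to an $\alcoi$ entailment of linear size, so Lemma~\ref{lem:types} gives the upper bounds in (d). For $\alc$ inclusions and $N_I=\emptyset$ the translation is the identity. The lower bounds therefore follow from (a) and the \textsc{ExpTime}-hardness of $\alc$ concept satisfiability with respect to a finite set of inclusions \cite{Schild}. \qed
\end{proof}

\section{A set-theoretic translation of $\alcw$}\label{sec:set}

Throughout this section, $F$ is a query of the form $C\sqsubseteq D$ or $s\in D$ which is anchored in $K$.

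\subsection{Encoding into the fragment $\lcw$}

The fragment $\lcw$ has no roles and no individual names. As in \cite{DMP,GP}, we replace each role edge by two membership steps through an auxiliary element. We take the following new concept names: $W$ for the original domain, $U_R$ for the auxiliary elements of each role $R$, $B_s$ for each $s\in N_I\cup S$, and $G_\alpha$ for each statement $\alpha$ of $K$ of the form $(s,s')\in R$.

The encoding fixes concept names, $\top$ and $\bot$, commutes with the Boolean constructors, treats $\exists R.C$ as $\neg\forall R.\neg C$, and puts
\begin{align*}
\Pow(C)^E&=\Pow(\neg W\sqcup C^E),\\
(\forall R.C)^E&=\Pow(\neg U_R\sqcup\Pow(\neg W\sqcup C^E)).
\end{align*}
We encode $C\sqsubseteq D$ by $W\sqcap C^E\sqsubseteq D^E$, and $s\in D$ by $B_s\in D^E$. A statement $\alpha$ of the form $(s,s')\in R$ is encoded by the two statements $G_\alpha\in B_s\sqcap U_R$ and $B_{s'}\in G_\alpha$. The knowledge base $K^E$ consists of the encoded statements of $K$ and the axioms
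\begin{equation}\label{eq:auxE}
B_s\in W,\qquad W\sqcap B_C\equiv W\sqcap C^E,\qquad W\sqcap B_a\sqsubseteq\bot,
\end{equation}
for $s\in N_I\cup S$, $C\in S$ and $a\in N_I$. It has linear size.

\begin{remark}
The encoding in Section 5.3 of \cite{GP} uses $C^E$ itself where we use $B_C$, and contains $A\sqsubseteq\neg(U_1\sqcup\dots\sqcup U_k)$ for each concept name $A$ of $K$. It sends the consistent knowledge base $\{A\in\neg\forall R_1.\bot\}$ to an inconsistent one, because the encoded statement forces $A$ to have a member in $U_1$. The names $B_C$ remove this conflict.
\end{remark}

\begin{proposition}[Soundness and completeness of the encoding]\label{prop:enc}
For an anchored query $F$ of the form $C\sqsubseteq D$ or $s\in D$, we have $K\models F$ in $\alcw$ if and only if $K^E\models F^E$ in $\lcw$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(a), we may replace $K\models F$ by $K^T\models F^T$. Let $H$ be an $\lcw$ interpretation such that $X=[W^H]$ is non-empty and contains every $B_s^H$. Define an $\alcoi$ interpretation $H'$ on $X$ by
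\begin{gather*}
e^{H'}(x)=[x]\cap X,\qquad A^{H'}=[A^H]\cap X,\qquad e_s^{H'}=B_s^H,\\
R^{H'}(x)=\{y\in X\mid y\in[u]\text{ for some }u\in[x]\cap[U_R^H]\}.
\end{gather*}
By (\ref{eq:pow}) and induction, $(C^T)^{H'}=[(C^E)^H]\cap X$. Consequently:
\begin{itemize}
\item the encoding of $C\sqsubseteq D$ or of $s\in D$ holds in $H$ exactly when its translation holds in $H'$;
\item $H$ satisfies (\ref{eq:auxE}) exactly when $H'$ satisfies (\ref{eq:aux});
\item if the encoding of $(s,s')\in R$ holds in $H$, its translation holds in $H'$.
\end{itemize}
If $H$ is a countermodel to $K^E\models F^E$, then $X$ contains every $B_s^H$. It is also non-empty, since it contains a counterexample to the inclusion $F^E$ or some $B_s^H$. So $H'$ is a countermodel to $K^T\models F^T$.

Conversely, let $J$ be a countermodel to $K^T\models F^T$ with domain $X$. For every $R\neq e$ and $(x,y)\in R^J$, add to the graph $(X,e^J)$ a new node $u_{R,x,y}$ and edges $x\to u_{R,x,y}\to y$. Apply Lemma~\ref{lem:graph} to the enlarged graph, and let the domain of $H$ consist of all its nodes. Put $B_s^H=e_s^J$. For $\alpha$ of the form $(s,s')\in R$, put $G_\alpha^H=u_{R,x,y}$ with $x=e_s^J$ and $y=e_{s'}^J$. Interpret $W$, $A$ and $U_R$ by the codes of $X$, $A^J$ and $\{u_{R,x,y}\mid(x,y)\in R^J\}$, and the remaining concepts by the codes of the sets that Definition~\ref{def:int} prescribes. Then $H'=J$, and the encoded role statements hold by construction. By the first two items, $H$ is a countermodel to $K^E\models F^E$. \qed
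\end{proof}

\subsection{From $\lcw$ to $\Omega$}

Let $A_1,\dots,A_m$ be the concept names of $K^E$ and $F^E$, and let $u\cap v$ abbreviate $u\setminus(u\setminus v)$. Following \cite{GP}, with the power-set cut down to the domain, we turn concepts into terms:
\begin{gather*}
\top^*=x,\qquad \bot^*=x\setminus x,\qquad A_i^*=x_i,\\
(\neg C)^*=x\setminus C^*,\qquad \Pow(C)^*=\pow(C^*)\cap x.
\end{gather*}
The symbols $\sqcup,\sqcap,\setminus,\sqsubseteq,\in$ become $\cup,\cap,\setminus,\subseteq,\in$.

\begin{corollary}
For an anchored query $F$ of the form $C\sqsubseteq D$ or $s\in D$, we have $K\models F$ if and only if
\[
\Omega\vdash\forall x\,\forall x_1\dots\forall x_m\,
\Big(x\subseteq\pow(x)\wedge\bigwedge_i x_i\subseteq x\wedge\bigwedge(K^E)^*\rightarrow(F^E)^*\Big).
\]
\end{corollary}

\begin{proof}
Suppose an assignment in an $\Omega$-model falsifies the implication. The value of $x$ is transitive, and it has a member, namely a counterexample to the inclusion $(F^E)^*$ or the value of some $B_s^*$. The values of the terms $C^*$ then form a countermodel to $K^E\models F^E$.

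Conversely, given such a countermodel $H$, assign $\top^H$ to $x$ and $A_i^H$ to $x_i$. By induction, the value of $C^*$ has the same members as $C^H$. All subjects of $K^E$ and $F^E$ are concept names, so every statement keeps its truth value, and the implication is false. Now apply Proposition~\ref{prop:enc} and the completeness theorem of first-order logic. \qed
\end{proof}

\section{Discussion}\label{sec:disc}

Section 6 of \cite{GP} leaves open the completeness of the translation for more expressive logics, since the proof given there depends on finite models. Lemma~\ref{lem:match} and Propositions~\ref{prop:sound} and~\ref{prop:complete} use only one fact about the constructors other than $\Pow$: each has the same clause on both sides. Matching interpretations also share their domain, roles and individuals. Parts (a) and (b) of Theorem~\ref{thm:main} therefore hold, with the same proof, if number restrictions, nominals, inverse roles or role axioms are added to both the source and the target language.

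The same section proposes a unary union constructor, with
\[
[(\textstyle\bigcup C)^I]=\{x\mid x\in[y]\text{ for some }y\in[C^I]\},
\]
and expects the finite model property to fail in its presence. When $e^J(y)=[y]$, this is the clause for $\exists e^-$. Putting $(\bigcup C)^T=\exists e^-.C^T$ keeps the translation inside $\alcoi$ and leaves the proofs unchanged. Hence all of Theorem~\ref{thm:main}, including the finite model property, holds for $\alcw$ with unary union.

Our argument relies on the absence of extensionality and foundation from $\Omega$. It does not apply to variants of the logic that assume either axiom.

\section{Related work}

The logic, its translation into $\alcoi$ and the main theorem are due to Giordano and Policriti \cite{GP}, with preliminary versions in \cite{GP18,GP19}. Proposition~\ref{prop:sound} is their soundness argument. What we replace is their proof of completeness and of the finite model property, which draws on hypersets \cite{Aczel} and on the window modality \cite{GPT}. For the upper bound they cite a result on $\mathcal{SHOI}$ \cite{Hladik}. Lemma~\ref{lem:types} is not new; see also \cite{ABM} for the corresponding hybrid logics.

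The reading of the modal box as a power-set is due to D'Agostino, Montanari and Policriti \cite{DMP}, as is the simulation of several relations by two membership steps. They already pass from Kripke frames to $\Omega$-models, using non-well-founded sets, and van Benthem et al.\ \cite{BDMP} relate $\Omega$ to general frames. Lemma~\ref{lem:graph} is an elementary form of this passage, and we claim no priority for the fact that frames can be represented in $\Omega$-models. Its ingredients are classical. Redefining membership through a map goes back to the permutation models of Bernays and Rieger \cite{Rieger}. The hierarchy $\U_k$ is the usual superstructure over a set, which Mart\'{\i}nez, Rohrer and Severi \cite{MRS} use over memberless objects in a well-founded semantics for metamodelling.

As noted in \cite{GP}, Badea \cite{Badea} first suggested expressing the power-set in a description logic by a universal restriction, and axioms like the equivalences in (\ref{eq:aux}) occur in the reductions of \cite{GRV,Homola}. Giving each domain element a separate extension, as $x\mapsto[x]$ does, is also the principle of the HiLog-style semantics studied by Motik \cite{Motik}.

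\section{Conclusions}\label{sec:concl}

Every graph is the membership graph of a transitive set in some $\Omega$-model. A model of $K^T$ can therefore be read directly as a model of $K$. This proves the completeness of the translation without any finiteness assumption, and lets $\alcw$ inherit its finite models and its complexity from $\alcoi$. The extensional and well-founded variants proposed in \cite{GP} restrict the admissible graphs and need a further argument.

\end{document}
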